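# The cost of an exact likelihood for the multi-resolution lattice model and for isotropic Kriging in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-resolution lattice model (LatticeKrig) was designed so that its Gaussian likelihood can be evaluated exactly for large spatial data sets. We determine how far this computation can be improved, counting exact real operations. Let $\omega$ be the exponent of matrix multiplication. With $n$ locations, a comparable number of basis functions and the standard overlap, the optimal cost is $n^{\omega/2+o(1)}$. The lower bound holds with or without normalization, for every nonsingular covariance of the coefficients, and for every continuous radial profile that is positive and analytic inside its support. In contrast, the optimal cost for a Matérn covariance in the plane is $n^{\omega+o(1)}$, although there are only $3n$ inputs. This second lower bound covers every analytic isotropic covariance that is not an algebraic function of distance, and algorithms that may call any special functions satisfying algebraic differential equations of bounded order. The lattice model therefore halves the exponent. Finally, when the error variances are among the inputs, no nonconstant continuous isotropic covariance that is analytic at small positive distances has a worst-case exponent below $\omega/2$.

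**Keywords:** Kriging, Multi-resolution, Exact likelihood, Sparse Cholesky decomposition, Matrix multiplication, Lower bound

## 1 Introduction

The choice of a covariance model for a large spatial data set is often governed by the cost of the likelihood. Nychka et al. (2013) proposed expanding the field in compactly supported radial basis functions on nested grids, with a spatial autoregression (SAR) for the coefficients. They distinguish this multi-resolution (MR) model from likelihood approximations by the fact that its likelihood is computed exactly. Their timing study shows large savings over dense Kriging with an exponential covariance.

That study compares two particular algorithms, and either one might be far from optimal. The sparse matrix of the MR model is built from translates and dilates of a single function. The dense Kriging matrix has $n^2$ entries but depends on only $2n$ coordinates. On the line, such structure reduces the exponential likelihood to a Kalman filter. We show that in the plane it does not lower the exponent in either problem.

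The proofs rest on two ideas. For the MR model, moving observations within the overlap of neighboring basis functions varies enough entries of the sparse matrix independently to encode a dense matrix of order about $\sqrt n$. For isotropic Kriging, moving the observations gives only $2n$ directions, which is too few. However, the covariance entries are algebraically independent, and an algorithm can be differentiated formally with respect to each of them. This amounts to varying the constants of integration in the differential equations of its special functions.

Several ingredients come from earlier work. George (1973) and Hoffman et al. (1973) proved lower bounds for elimination on grids, and our upper bound is an application of nested dissection (George 1973, Lipton et al. 1979). The closest lower bound is due to Curticapean and Wang (2026). They embed a dense determinant in a grid to prove that counting weighted planar matchings has exponent $\omega/2$, and Lemma A.2 is a symmetric variant of that idea. Their edge weights are free inputs, whereas here only locations and observations vary.

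Extracting a hard multilinear form from the derivatives of a computation goes back to Strassen (1973) and Baur and Strassen (1983). Saha et al. (2026) extend this to exponentials and logarithms. Shamos and Yuval (1976) used the independence of the square roots in planar distances to obtain quadratic lower bounds. Derivations of the kind we use are standard in differential algebra (Ax 1971, Kolchin 1973). For kernel methods, Backurs et al. (2017) give nearly quadratic lower bounds that also cover approximation, but these need growing dimension and an unproved hypothesis. Our bounds concern exact computation in two dimensions and are unconditional.

Section 2 describes the models and the class of algorithms. Section 3 treats the MR model, Section 4 treats isotropic covariances, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 The spatial model

### 2.1 Observations and likelihood

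Let $y\in\mathbb R^n$ be observations at distinct locations $x_1,\dots,x_n\in\mathbb R^2$, with the fixed effects subtracted. If $\Sigma$ is their covariance matrix, the log likelihood is, up to a constant,

$$\ell=-\tfrac12y^T\Sigma^{-1}y-\tfrac12\log\det\Sigma. \tag{1}$$

The task is to compute (1) from the locations and observations, at fixed values of the covariance parameters.

### 2.2 The multi-resolution basis

Choose units so that the domain is $[0,N-1]^2$ and the finest grid consists of its integer points. Level $l=1,\dots,L$ has nodes on $2^{L-l}\mathbb Z^2$, and the coarsest grid includes the corners of the domain. Each grid is extended by a fixed number of buffer nodes. The total number of nodes is then $m\asymp N^2$, and $L=O(\log m)$.

A node $u_j$ on a grid of spacing $\delta$ carries the basis function

$$\phi_j^*(x)=\phi\big(\|x-u_j\|/(2.5\,\delta)\big).$$

Throughout, the profile $\phi$ is continuous, positive on $[0,1)$, real analytic on $(0,1)$, and zero on $[1,\infty)$. Let $P$ be a positive definite $m\times m$ matrix. The vector of basis functions is either $\boldsymbol\phi=\boldsymbol\phi^*$ or its normalized version $\boldsymbol\phi=\boldsymbol\phi^*/(\boldsymbol\phi^{*T}P\boldsymbol\phi^*)^{1/2}$. With $\Phi_{ij}=\phi_j(x_i)$ and $\rho,\sigma^2>0$,

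$$\Sigma=\rho\,\Phi P\Phi^T+\sigma^2I .$$

Put $\lambda=\sigma^2/\rho$, $Q=P^{-1}$ and $G=\lambda Q+\Phi^T\Phi$. Then

$$\det\Sigma=\sigma^{2n}\frac{\det G}{\det(\lambda Q)},\qquad y^T\Sigma^{-1}y=\sigma^{-2}\big(y^Ty-y^T\Phi G^{-1}\Phi^Ty\big). \tag{2}$$

Nychka et al. use the Wendland function $\phi(d)=(1-d)^6(35d^2+18d+3)/3$. In their SAR model, $Q$ is block diagonal with blocks $B_l^TB_l/\alpha_l$. Here $\alpha_l>0$, and $B_l$ has diagonal $4+\kappa_l^2$ and entries $-1$ between nearest neighbors.

### 2.3 Exact algorithms

An *algorithm* is a finite tree of steps and sign tests. A step forms $u+v$, $uv$ or $h(u)$. The arguments are inputs, real constants or earlier results, and $h$ is any real analytic function on an open interval. The *cost* at an input is the length of the path followed. The algorithm may depend arbitrarily on $n$ and on the model, so precomputation involving the grids or the parameters is free.

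The *order* of $h$ is the least $q$ for which $t,h,h',\dots,h^{(q)}$ satisfy a nonzero polynomial equation. Reciprocals and square roots have order zero, exponentials and logarithms have order one, and Bessel functions have order at most two. An algorithm has order $q$ if all its functions have order at most $q$. This restriction is used only in Theorem 4.1 and Corollary 4.1.

The exponent $\omega$ is the infimum of the $\beta$ for which $k\times k$ matrices can be multiplied in $O(k^\beta)$ arithmetic operations. One has $2\le\omega<2.372$ (Alman et al. 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI 2026). The proofs do not depend on its value.

## 3 Computational cost of the lattice model

In this section the positive constants $c$ and $c'$ depend only on the buffer width. All statements hold with or without normalization.

**Theorem 3.1** *Assume the model of Section 2.2, with any $\phi$ and $P$ allowed there. There is a nonempty open set of designs such that every algorithm for (1) has cost at least*

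$$c\,\min(m,\;n/L^4)^{\omega/2}$$

*at almost every input with design in this set.*

The matrix $P$ may be diagonal. Thus overlap of the basis functions is enough to force this cost, and simplifying the Markov random field does not remove it.

For the original model, almost every design that fills the domain is hard. A *pixel* is an open unit square centered at an interior node of the finest grid.

**Theorem 3.2** *Assume (i) $\phi$ is the Wendland function, (ii) $P$ is given by the SAR, and (iii) every pixel contains at least $c'L^4$ locations. Every algorithm for (1) has cost at least $c\,m^{\omega/2}$ at almost every such input.*

By a Chernoff bound, independent uniform locations satisfy (iii) with probability tending to one as $m\to\infty$, provided $n$ is at least a large constant times $m(L^4+\log m)$.

**Theorem 3.3** *Assume $P$ is given by the SAR. For each $\varepsilon>0$, (1) can be computed for all designs at cost*

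$$O\big(n(L^2+\log m)+m^{\omega/2+\varepsilon}\big).$$

**Corollary 3.1** *For the SAR model with $m=n^{1+o(1)}$, the optimal worst-case cost of the likelihood is $n^{\omega/2+o(1)}$.*

With classical matrix multiplication, nested dissection has exponent $3/2$. An exact algorithm with exponent $\beta<3/2$ would imply $\omega\le2\beta$, so improving that exponent is the same problem as fast matrix multiplication.

## 4 Comparison to isotropic covariance models

Let $C$ be a continuous isotropic correlation function on the plane that is real analytic on $(0,r_0)$, where $0<r_0\le\infty$. Put $K_{ij}=C(\|x_i-x_j\|)$. We consider designs whose pairwise distances lie in $(0,r_0)$.

**Theorem 4.1** *Assume (i) $\Sigma=\rho K+\sigma^2I$ with $\rho,\sigma^2>0$, and (ii) $C$ is not an algebraic function on $(0,r_0)$. Every algorithm of order $q$ for (1) has cost at least*

$$c_q\lfloor n/3\rfloor^{\omega}$$

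*at almost every input, where $c_q>0$ depends only on $q$.*

A Matérn correlation is analytic on $(0,\infty)$ and has order at most two. It is not algebraic, because it is positive and decays exponentially. Dense block elimination (Bunch and Hopcroft 1974) supplies the matching upper bound.

**Corollary 4.1** *Fix $q\ge2$ and a Matérn model in the plane with positive nugget. The optimal cost of its likelihood among algorithms of order $q$ is $n^{\omega+o(1)}$.*

Since $\omega/2<2\le\omega$, the advantage of the MR model holds whatever the value of $\omega$.

The spherical, Wendland and rational quadratic covariances are algebraic near the origin and so escape Theorem 4.1. The next result covers them. It uses the heteroscedastic observation model that Nychka et al. also allow.

**Theorem 4.2** *Assume (i) $\Sigma=\rho K+\operatorname{diag}(w)$, where $\rho>0$ and the error variances $w_i>0$ are additional inputs, and (ii) $C$ is not constant. For $n\ge3$, every algorithm for (1) has cost at least*

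$$\tfrac16\big(\lfloor\sqrt{n/3}\rfloor-1\big)^{\omega}$$

*at almost every input.*

## 5 Discussion and conclusions

The MR model halves the exponent of the exact Matérn likelihood. Within the class of Section 2.2, no change of radial function, coefficient model or normalization lowers it further. Faster normalization (Sikorski et al. 2024) is valuable in practice but leaves the exponent unchanged. Under the assumptions of Theorem 4.2, replacing the model by a fixed isotropic covariance cannot lower it either.

Exactness is essential. The bounds do not apply to methods that work to a prescribed tolerance, such as that of Schäfer et al. (2021). They also do not cover special designs such as regular grids, or models based on disjoint partitions (Katzfuss 2017). They count all work that depends on the locations, so they do not bound the additional cost of repeated evaluations on one design. For algebraic isotropic covariances we have shown only that the exponent lies between $\omega/2$ and $\omega$.

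## Appendix

### Outline of the proofs

Call an input *regular* if the algorithm follows the same path throughout some ball about it. All intermediate results are analytic on that ball. Almost every input is regular. This follows by induction along the finite tree, because an analytic test function on a connected open set either vanishes identically or has a null zero set. We work near a regular input and write $s$ for the number of steps on its path.

The *rank* of a trilinear form is the least number of products of three complex linear forms that sum to it. Its *border rank* $\underline R$ is at most $r$ if it is a limit of forms of rank at most $r$. We use the following facts (Bürgisser et al. 1997, Chapters 15 and 20).

**(R1)** Border rank is subadditive and does not increase under linear substitutions in the three arguments.

**(R2)** The forms with $\underline R\le r$ are a cone defined by polynomial equations. Hence a bound $\underline R\le r$ passes to limits. If a form depends rationally on parameters, the bound also passes from a Zariski dense set of parameters to all parameters at which the form is defined.

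**(R3)** On $k\times k$ matrices, $\underline R(\operatorname{tr}XYZ)\ge k^\omega$ (Bini 1980). The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$.

Each lower bound shows that a third derivative of $\ell$ has rank $O(s)$ and then reduces it to (R3). For symmetric matrices put

$$\tau_G(X,Y,Z)=\operatorname{tr}(G^{-1}XG^{-1}YG^{-1}Z).$$

The third derivative of $\log|\det G|$ is $2\tau_G$. The lemmas are collected at the end.

For the MR model, a *cell* is a connected component of the open domain after removing all nodes and all boundary circles of supports. A unit square meets $O(L)$ circles and hence $O(L^2)$ cells. The matrix $S(x)=\boldsymbol\phi(x)\boldsymbol\phi(x)^T$ is analytic on each cell. For a family $\Gamma$ of cells, let $\mathcal S_\Gamma$ be the span of the first partial derivatives of $S$ at all points of those cells. A symmetric matrix $A$ is orthogonal to $\mathcal S_\Gamma$ exactly when $\boldsymbol\phi^TA\boldsymbol\phi$ is constant on each cell of $\Gamma$.

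### Proof of Theorem 3.1

If $8k+6\le N$, two disjoint copies of the graph $\mathcal G_k$ of Lemma A.2 fit on the finest grid, with margin 3, inside an open square $\mathcal R$ of side $8k+5$ in the domain. Let $\Gamma$ consist of the $O(k^2L^2)$ cells that meet $\mathcal R$. Consider designs with at least $1875L^2$ locations in each of these cells. They form a nonempty open set for some $k\asymp\min(N,\sqrt n/L^2)$, unless this minimum is bounded, in which case the theorem is trivial. It remains to check the hypothesis of Lemma A.3.

Let $A$ be orthogonal to $\mathcal S_\Gamma$. The continuous function $\boldsymbol\phi^TA\boldsymbol\phi$ takes finitely many values on a dense subset of $\mathcal R$, so it equals a constant $c_0$ on $\mathcal R$. Put $A'=A-c_0P$ in the normalized case and $A'=A$ otherwise. In both cases $\boldsymbol\phi^{*T}A'\boldsymbol\phi^*$ is constant on $\mathcal R$. We show that $A'_{ij}=0$ for every edge $\{i,j\}$ of the two graphs.

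Let $v=u_j-u_i$, so that $\|v\|^2\in\{1,2\}$, and let $v^\perp$ be its rotation through a right angle. The two support circles cross transversally at

$$p=u_i+v/2+hv^\perp\in\mathcal R,\qquad h^2=6\ \text{ or }\ 23/8\ \text{ respectively}.$$

Since $h$ is irrational, $p$ is not a node. For an integer point $u$, the number $\|p-u\|^2$ is rational only if $u=u_i+av$ with $a\in\mathbb Z$, and then

$$\|p-u\|^2=25/4+\|v\|^2a(a-1).$$

This is never an integer, whereas the squared support radii at all coarser levels are integers. It equals $25/4$ only for $a=0,1$. So no other support circle passes through $p$, and all other basis functions are analytic near $p$.

Use the local coordinates $\xi=5/2-\|x-u_i\|$ and $\eta=5/2-\|x-u_j\|$. Then $\phi_i^*=\psi(\xi)$ and $\phi_j^*=\psi(\eta)$, where $\psi$ vanishes for negative arguments and is positive and analytic for small positive ones. On a small coordinate square the constancy reads

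$$H_0+\psi(\xi)\{H_1+A'_{ii}\psi(\xi)\}+\psi(\eta)\{H_2+A'_{jj}\psi(\eta)\}+2A'_{ij}\psi(\xi)\psi(\eta)=0,$$

with $H_0,H_1,H_2$ analytic. The quadrant $\xi,\eta<0$ gives $H_0\equiv0$. The first brace then vanishes for $\xi>0>\eta$, and by analyticity for all $\xi>0$. Likewise the second brace vanishes for all $\eta>0$. The quadrant $\xi,\eta>0$ now gives $A'_{ij}=0$. ∎

### Proof of Theorem 3.2

For almost every design all locations lie in cells. If $c'$ is large, each pixel meets a cell containing at least $1875L^2$ locations. Choose one such cell for each pixel, and let $\Gamma$ be this family.

Call a finest-level node *new* if it has an odd coordinate. No other basis function is centered at a new node. Dilate two disjoint copies of $\mathcal G_k$ by a factor of two and place them on interior nodes with both coordinates odd. This is possible with $k\asymp N$, bounded $N$ being trivial. The midpoint of each edge is a node. Its pixel lies inside the supports of both endpoints, because $\sqrt2+1/\sqrt2<5/2$.

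Let $A$ be orthogonal to $\mathcal S_\Gamma$. On a cell $\gamma\in\Gamma$, the function $\boldsymbol\phi^{*T}(A-c_\gamma P)\boldsymbol\phi^*$ is constant for some $c_\gamma$, with $c_\gamma=0$ in the unnormalized case. Each basis function that is nonzero on $\gamma$ has the form $a_i(x)+b_i(x)\|x-u_i\|$ with polynomials $a_i,b_i$. Moreover $b_i\ne0$, since the Wendland polynomial has odd terms.

The polynomials $\|x-u\|^2$ for distinct $u$ are non-proportional and irreducible over $\mathbb R$. Hence the products of distinct distances $\|x-u\|$ are linearly independent over $\mathbb R(x)$. For distinct new nodes $i,j$ whose supports contain $\gamma$, the coefficient of $\|x-u_i\|\,\|x-u_j\|$ gives

$$A_{ij}=c_\gamma P_{ij}. \tag{3}$$

Two pixels that share a side lie in the supports of six common finest-level nodes, at least four of which are new. Also $P_{ij}>0$ at the finest level, because $B_L$ is an irreducible nonsingular M-matrix. By (3), all the $c_\gamma$ are equal. Lemma A.3 now applies. ∎

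### Proof of Theorem 3.3

Nonzero entries of $G$ and $Q$ occur only between basis functions whose supports intersect. Enclose all supports in a square whose side is a power of two and is $O(N)$. Subdivide it dyadically down to side one, and assign each function to the smallest square containing its open support. Intersecting supports are assigned to nested squares.

Eliminate the variables from small squares to large ones. At a square of side $h$, the dense Schur complement involves only functions whose supports meet its boundary or its midlines. A level of spacing $2^i$ contributes $O(1+h2^{-i})$ of these, for a total of $O(h+L)$. The matrices are positive definite, so no pivoting is needed. Fast block elimination gives determinants and solutions at cost

$$\sum_{h\text{ dyadic}}O\big((N/h)^2(h+L)^{\omega+\varepsilon}\big)=O(N^{\omega+\varepsilon}).$$

Normalization needs the entries of $P$ for overlapping pairs. Up to factors of two, these are the partial derivatives of $\log\det Q$ with respect to the entries in the overlap pattern. By Baur and Strassen (1983), all of them together cost a constant multiple of the determinant. Locating the observations and forming $G$ cost $O(n(\log m+L^2)+m)$. Now use (2). ∎

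### Proof of Theorem 4.1

Take the fields $F_0\subset F$ of Lemma A.5. Since $\Sigma^{-1}=-\nabla_y^2\ell$, all entries $K_{ij}$ lie in $F_0$. Let $E_{ij}$ be the subfield of $F$ generated by the elements that do not depend on $x_i$ together with those that do not depend on $x_j$. It is closed under partial differentiation. It contains all the inputs and every $K_{ab}$ with $\{a,b\}\ne\{i,j\}$.

Apply Lemma A.4 to $f(t)=C(\sqrt t)$. It shows that $K_{ij}$ is transcendental over $E_{ij}$. In particular, the $K_{ij}$ with $i<j$ and the $y_i$ are algebraically independent. After shrinking the ball, Lemma A.5(c) gives admissible derivations $D_{ij}$ that vanish on $E_{ij}$ and satisfy $D_{ij}K_{ij}\not\equiv0$.

Admissible derivations commute with partial derivatives, so $D_{ab}K_{ab}\in F$ depends only on $x_a$ and $x_b$. Therefore

$$D_{ij}K_{ab}=0,\qquad D_{ij}D_{ab}K_{ab}=0\qquad\text{if }\{i,j\}\ne\{a,b\}. \tag{4}$$

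Choose disjoint index sets $I_1,I_2,I_3$ of size $k=\lfloor n/3\rfloor$. Let $D_1,D_2,D_3$ range over the real spans of the $D_{ij}$ indexed by $I_1\times I_2$, $I_2\times I_3$ and $I_3\times I_1$ respectively.

By (1), $\log\det\Sigma\in F_0$. For admissible $D$, all partial derivatives of $D\log\det\Sigma-D(\det\Sigma)/\det\Sigma$ vanish. This difference is thus a constant, and the next derivation removes it. With (4) we obtain

$$D_1D_2D_3\,\ell=\ell'''(\Sigma,y)[D_1\Sigma,D_2\Sigma,D_3\Sigma],$$

where $\ell'''$ is the ordinary third derivative of (1) with respect to the matrix $\Sigma$.

At all points of a dense open subset of the ball, $D_1\Sigma$ ranges over all symmetric matrices supported on the block $I_1\times I_2$ and its transpose. The same holds for $D_2\Sigma$ and $D_3\Sigma$ on their blocks. By Lemma A.5(b), $\ell'''$ has rank at most $C_qs$ on these three fixed spaces.

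This form is rational in the algebraically independent quantities $K_{ij},y_i$. By (R2) we may set them all to zero. The form becomes $-(\rho+\sigma^2)^{-3}\operatorname{tr}XYZ$, where $X,Y,Z$ are the three $k\times k$ blocks. By (R3), $C_qs\ge k^\omega$. ∎

### Proof of Theorem 4.2

Let $k=\lfloor\sqrt{n/3}\rfloor$ and choose disjoint index sets $I_1,I_2,I_3$ of size $k^2$. Apply Lemma A.1 to derivatives in the corresponding variances. By (R2) we may set $y=0$, and then

$$\partial_{w_i}\partial_{w_j}\partial_{w_l}\ell=-(\Sigma^{-1})_{ij}(\Sigma^{-1})_{jl}(\Sigma^{-1})_{li}.$$

Again by (R2), we may set all $w_i=t$, multiply by $t^6/\rho^3$ and let $t\to\infty$. Thus

$$T_K=\sum_{i\in I_1,\,j\in I_2,\,l\in I_3}K_{ij}K_{jl}K_{li}X_iY_jZ_l$$

has border rank at most $6s$ for an open set of designs. Let $\mathcal Z$ be the algebraic cone of all complex arrays of between-group entries with $\underline R(T_K)\le6s$.

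Label the three groups by pairs $(a,b)$, $(b',c)$ and $(c',a')$ in $\{1,\dots,k\}^2$. It suffices to find a symmetric matrix $H$ of rank at least $k-1$ such that the array with entries $H_{bb'}$, $H_{cc'}$, $H_{a'a}$ lies in $\mathcal Z$. For that array $T_K=\operatorname{tr}(XHYHZH)$, and (R1) and (R3) give $6s\ge(k-1)^\omega$. Put $f(t)=C(\sqrt t)$ and $d_{ij}=\|x_i-x_j\|^2$.

*Case 1: $f$ is not algebraic.* By Lemma A.4 the entries are algebraically independent. So $\mathcal Z$ contains every array, and we take $H=I$.

*Case 2: $f$ is algebraic of degree $e\ge2$.* Let $p(t,Y)$ be its monic minimal polynomial over $\mathbb R(t)$. Take a real polynomial $\Psi$ in variables $Y_{ij}$ that vanishes at $Y_{ij}=f(d_{ij})$ on our open set, and divide it by all the $p(d_{ij},Y_{ij})$. The remainder has degree less than $e$ in each variable and also vanishes there. Lemma A.4, applied to one variable at a time, shows that the remainder is zero.

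This applies to the real and imaginary parts of the equations of $\mathcal Z$. Hence $\mathcal Z$ contains every array obtained by choosing a root of $p(d_{ij},\cdot)$ separately for each pair, at any design where the coefficients of these polynomials are finite.

Choose $t_1>0$ at which $p(t_1,\cdot)$ is defined and has roots $\beta_0\ne\beta_1$. Collapse the three groups onto the vertices of an equilateral triangle with squared side $t_1$. We may then take $H$ with diagonal $\beta_1$ and all other entries $\beta_0$. Its rank is at least $k-1$.

*Case 3: $f$ is rational.* If $f$ were a polynomial, the characteristic function $C(|r|)$ would be a polynomial near zero. Its distribution would have a vanishing even moment, which forces $C\equiv1$. So $f$ has a complex pole $t_*$ of some order $\mu$. Since $C$ is bounded, $t_*\ne0$.

By (R2) we may use complex locations, with $d_{ij}=(x_i-x_j)\cdot(x_i-x_j)$. Let $p_1,p_2,p_3$ be $\sqrt{t_*}$ times the vertices of a unit equilateral triangle. Put point $(a,b)$ of the first group at $p_1+\epsilon\xi$, where

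$$2(p_1-p_3)\cdot\xi=a,\qquad 2(p_1-p_2)\cdot\xi=b.$$

These equations are solvable because the two sides of the triangle are linearly independent. Place the other groups in the same way, cyclically. Between the first two groups $d_{ij}=t_*+\epsilon(b+b')+O(\epsilon^2)$, and similarly for the other pairs of groups.

Multiplying the array by $\epsilon^\mu$ and letting $\epsilon\to0$ shows that we may take $H_{bb'}=(b+b')^{-\mu}$. This matrix is nonsingular, being proportional to the Gram matrix of the functions $e^{-bt}$ for the measure $t^{\mu-1}dt$ on $(0,\infty)$. ∎

### Five useful lemmas

**Lemma A.1.** *Let $v$ be computed in $s$ steps on a ball, and let $z$ be a point of the ball. As $D_1,D_2,D_3$ range over constant directional derivatives, the form $(D_1D_2D_3v)(z)$ has rank at most $6s$.*

**Proof** For any result $u$ write $u_1=(D_1u)(z)$, $u_{12}=(D_1D_2u)(z)$, and so on. Let $\mathcal P_{12}$ be spanned by the forms $u_1w_2$ and $w_1u_2$ for the steps $uw$, and by $u_1u_2$ for the steps $h(u)$. Define $\mathcal P_{13}$ and $\mathcal P_{23}$ in the same way. Each space has at most $2s$ generators, all products of two linear forms.

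The product and chain rules show by induction that every $u_{ij}$ lies in $\mathcal P_{ij}$. They then show that every $u_{123}$ is a sum of products of an element of some $\mathcal P_{ij}$ with a linear form in the remaining argument. Collecting terms by generator leaves at most $6s$ products. ∎

**Lemma A.2.** *There is a graph $\mathcal G_k$ within a $4k\times4k$ block of integer points, with edges of length $1$ or $\sqrt2$, that has the following property. Let $\mathcal E$ be the space of symmetric matrices indexed by its vertices and supported on its edges. For some invertible $E_0\in\mathcal E$, the form $\tau_{E_0}$ on $\mathcal E^3$ has border rank at least $\lfloor k/3\rfloor^\omega$.*

**Proof** For $1\le i,j\le k$ take row paths $(i+t,-i+t)$ and column paths $(j+t+1,j-t)$, with $t=0,\dots,2k$. Their vertex sets are disjoint. On each path give the edge from $t$ to $t+1$ the weight $(-1)^t$, and call a vertex even or odd according to $t$.

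Row $i$ at $t=j,j+1$ and column $j$ at $t=i-1,i$ form the two diagonals of a unit square. Join the even vertices of these two diagonals by an edge of weight $X_{ij}$. Listing the even vertices first, the weight matrix is

$$E(X)=\begin{pmatrix}H(X)&\Delta^T\\ \Delta&0\end{pmatrix},$$

where $\Delta$ takes differences of consecutive even vertices on each path.

On the even vertices, change to the basis made of the $2k$ path indicators and the unit vectors at the vertices with $t>0$. This change has determinant $\pm1$. The matrix $\Delta$ annihilates the indicators and is square with determinant $\pm1$ on the other basis vectors. Hence

$$\det E(X)=\pm\det\begin{pmatrix}0&X\\X^T&0\end{pmatrix}=\pm(\det X)^2 .$$

The map $X\mapsto E(X)$ is affine. Differentiating $\log|\det E(X)|$ three times at $X=I$ shows that $\tau_{E(I)}$ restricts to $\operatorname{tr}X_1X_2X_3+\operatorname{tr}X_1X_3X_2$. Support $X_1,X_2,X_3$ on the blocks $(1,2)$, $(2,3)$, $(3,1)$ of size $\lfloor k/3\rfloor$. The second trace vanishes, and (R3) applies to the first. ∎

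**Lemma A.3.** *Identify the vertices of two disjoint copies of $\mathcal G_k$ with distinct basis functions. Assume that for every symmetric $A$ orthogonal to $\mathcal S_\Gamma$ there is a $c_0$ with $A_{ij}=c_0P_{ij}$ on all their edges. Then $6s+1\ge\lfloor k/3\rfloor^\omega$ at almost every input with at least $1875L^2$ locations in each cell of $\Gamma$.*

**Proof** At most $25L$ basis functions are nonzero on a cell, so the derivatives of $S$ there span a space of dimension at most $625L^2$. Some $625L^2$ points of the cell have derivatives that span this space. By analyticity, almost every such tuple does. We may therefore choose three disjoint groups of locations such that the derivatives of

$$G=\lambda Q+\sum_iS(x_i)$$

with respect to each group span $\mathcal S_\Gamma$.

Apply Lemma A.1 to these groups, and set $y=0$ by (R2). Mixed derivatives of $G$ between different groups vanish, so (2) shows that $\underline R(\tau_G)\le6s$ on $\mathcal S_\Gamma^3$. Let $G_0$ be the value of $G$ at the given input. As the chosen locations move, $G$ covers a neighborhood of $G_0$ in $G_0+\mathcal S_\Gamma$. By (R2) the bound holds at every invertible matrix of this affine space.

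Suppose $E\in\mathcal S_\Gamma$ is supported on $J\times J$ and is invertible as a matrix on $J$. Since $G_0$ is positive definite, the Schur complement formula gives

$$t\,[(G_0+tE)^{-1}]_{JJ}\to E^{-1}\qquad(t\to\infty).$$

Consequently

$$\underline R(\tau_E)\le6s\quad\text{on the matrices of }\mathcal S_\Gamma\text{ supported on }J\times J. \tag{5}$$

By the hypothesis, $\mathcal S_\Gamma$ contains every $E$ supported on the edges of the two copies with $\operatorname{tr}PE=0$. If $P$ vanishes on all edges of one copy, (5) and Lemma A.2 finish the proof.

Otherwise choose an edge $e$ of the second copy on which $P$ is nonzero. Extend each $X\in\mathcal E$ on the first copy to $\tilde X\in\mathcal S_\Gamma$ by giving $e$ the weight $\mu(X)$ that makes $\operatorname{tr}P\tilde X=0$. Here $\mu$ is a nonzero linear form. For invertible $E\in\mathcal E$ with $\mu(E)\ne0$,

$$\tau_{\tilde E}(\tilde X,\tilde Y,\tilde Z)=\tau_E(X,Y,Z)+2\mu(X)\mu(Y)\mu(Z)/\mu(E)^3 .$$

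By (5) and (R1), $\underline R(\tau_E)\le6s+1$. By (R2) this holds for every invertible $E\in\mathcal E$, and Lemma A.2 applies. ∎

**Lemma A.4.** *Let $f$ be real analytic on an interval containing the values of $\|x_1-x_2\|^2>0$ over a ball of inputs. Let $E$ be the field generated by the meromorphic functions on the ball that do not depend on $x_1$ and those that do not depend on $x_2$. If $f(\|x_1-x_2\|^2)$ is a root of a nonzero polynomial of degree $e$ over $E$, then $f$ is algebraic of degree at most $e$ over $\mathbb R(t)$.*

**Proof** After clearing denominators, each coefficient is a finite sum of products $\alpha\beta$, with $\alpha$ free of $x_2$ and $\beta$ free of $x_1$. Choose a point where all these functions are analytic and the leading coefficient is nonzero. Fix the other inputs at that point. After a rigid motion, the point has $x_1=(r,0)$ and $x_2=0$. Put $t_0=r^2$.

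The relation extends to nearby complex points. Give a point $(\xi,\eta)$ the coordinates $(\xi+\mathrm i\eta,\xi-\mathrm i\eta)$, in which squared length is the product of the two coordinates. In these coordinates substitute

$$x_1=(t_0/a,\;a),\qquad x_2=(-b,\;0),$$

with $(a,b)$ near $(r,0)$. The squared distance is $t_0+ab$. We obtain

$$\sum_{i=0}^e\sum_jc_{ij}(a)\,\beta_j(b)\,f(t_0+ab)^i=0, \tag{6}$$

where the $\beta_j$ are finitely many linearly independent analytic germs and the $c_{ij}$ are analytic and not all zero.

Each Taylor coefficient in $b$ of $\beta_j(b)f(t_0+ab)^i$ is a polynomial in $a$. So (6) is a homogeneous linear system for the $c_{ij}$ with coefficients in $\mathbb C[a]$. It has a nonzero solution over a field containing $\mathbb C(a)$, and hence one in $\mathbb C[a]$. Take this polynomial solution. Then (6) holds for all $a$ in any bounded set when $b$ is small enough.

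By independence of the $\beta_j$, there is a small $b\ne0$ for which the polynomials $\sum_jc_{ij}(a)\beta_j(b)$ are not all zero. Substituting $a=(t-t_0)/b$ gives a nonzero polynomial equation of degree at most $e$ for $f(t)$ near $t_0$. Its real or imaginary part is the required equation. ∎

**Lemma A.5.** *Suppose an algorithm of order $q$ takes $s$ steps along a fixed path on a ball. On a smaller ball there are fields of meromorphic functions $F_0\subset F_1\subset F_2\subset F_3=F$, closed under partial differentiation, with $F_0$ containing all inputs and results, that have the properties below. Call an $\mathbb R$-linear derivation from $F$ to the meromorphic functions on a sub-ball* admissible *if it annihilates the inputs and commutes with all partial derivatives.*

*(a) An admissible derivation maps $F_j$ into $F_{j+1}$ for $j\le2$.*

*(b) Let $D_1,D_2,D_3$ range over finite-dimensional real spaces of admissible derivations on a common ball. For every result $v$, the form $(D_1D_2D_3v)(z)$ has rank at most $C_qs$ for $z$ in a dense open subset. Here $C_q$ depends only on $q$.*

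*(c) Let $E\subset F$ be a subfield that contains $\mathbb R$ and the inputs and is closed under partial differentiation. If $\xi\in F$ is transcendental over $E$, then within any sub-ball there is an admissible $D$ that vanishes on $E$ and has $D\xi\not\equiv0$.*

**Proof** We identify meromorphic functions with their restrictions to smaller balls. A step $h(u)$ with $u$ constant is treated as a constant.

For a function $h$ of order $p$, choose an equation $\Pi(t,h,\dots,h^{(p)})=0$ of least degree in $h^{(p)}$. Its linearization is

$$\sum_{k=0}^p\frac{\partial\Pi}{\partial h^{(k)}}(t,h,\dots,h^{(p)})\,\zeta^{(k)}=0. \tag{7}$$

By minimality the leading coefficient is not identically zero. On an interval where it does not vanish, choose a basis of the $p$-dimensional solution space, and call its members the *companions* of $h$. A companion has order at most $2p$, because it and $h$, with all their derivatives, generate a field of transcendence degree at most $2p$ over $\mathbb R(t)$.

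For each step $h(u)$, let $h$ be generation zero and form three further generations of companions. Shrink the ball so that all of them are defined on the range of $u$. Their number per step is bounded in terms of $q$. Let $F_j$ be generated over $\mathbb R$ by the inputs and all $\eta^{(k)}(u)$, where $k\ge0$ and $\eta$ has generation at most $j$. The differential equations show that $F_j$ is finitely generated. Induction on the steps shows that it contains all results and is closed under partial differentiation.

*(a)* Let $D$ be admissible and let $\eta$ have generation at most two. Put

$$e_k=D[\eta^{(k)}(u)]-\eta^{(k+1)}(u)\,Du .$$

Since $D$ commutes with partial derivatives, $\nabla e_k=e_{k+1}\nabla u$. Near a point where $\nabla u\ne0$ and $e_0$ is analytic, it follows that $e_k=\chi^{(k)}(u)$ for a function $\chi$ of one variable.

Apply $D$ to the equation of $\eta$ evaluated at $t=u$, and subtract $Du$ times the derivative of that equation in $t$. The result says that $\chi$ solves the linearization (7) for $\eta$. By analytic continuation,

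$$D[\eta^{(k)}(u)]=\eta^{(k+1)}(u)\,Du+\sum_\zeta\gamma_\zeta(D)\,\zeta^{(k)}(u), \tag{8}$$

where $\zeta$ runs over the companions of $\eta$. The $\gamma_\zeta(D)$ are real constants. They are unique, and hence linear in $D$. Induction on the steps now proves (a).

*(b)* Use the notation of Lemma A.1, at a point where the finitely many functions involved are analytic. For a step $v=h(u)$, list the linear form $D\mapsto(Du)(z)$ and the forms $\gamma_\zeta$ of all three generations.

Applying (8) twice shows that $v_{ij}$ is a multiple of $u_{ij}$ plus a combination of products of two listed forms. Applying it three times shows that $v_{123}$ is a combination of $u_{123}$, products of some $u_{ij}$ with a listed form, and products of three listed forms. The derivations keep their order in every term, so they need not commute with each other.

Add all products of two listed forms to the generators of $\mathcal P_{ij}$. The number added per step is bounded in terms of $q$, and the induction of Lemma A.1 goes through.

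*(c)* Extend $\xi$ to a transcendence basis $\xi_1=\xi,\dots,\xi_r$ of $F$ over $E$. Let $\delta_k$ be the derivation of $F$ that vanishes on $E$, sends $\xi_k$ to one, and sends the other $\xi_l$ to zero. For each partial derivative $\partial_i$, the commutator $\delta_k\partial_i-\partial_i\delta_k$ is a derivation vanishing on $E$. Hence

$$\delta_k\partial_i-\partial_i\delta_k=\sum_l(A_i)_{lk}\delta_l,\qquad (A_i)_{lk}=\delta_k\partial_i\xi_l .$$

It follows that $D=\sum_kw_k\delta_k$ commutes with every $\partial_i$ provided that

$$\partial_iw=A_iw\quad\text{for all }i. \tag{9}$$

The $(l,k)$ entry of $\partial_jA_i+A_iA_j$ equals $\delta_k\partial_j\partial_i\xi_l$, which is symmetric in $i$ and $j$. This is the integrability condition for (9). By the Frobenius theorem, near any point $z$ where the $A_i$ are analytic, (9) has an analytic solution with $w_1(z)=1$. The resulting $D$ is admissible, vanishes on $E$, and has $D\xi=w_1\not\equiv0$. ∎
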